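\documentclass[11pt]{article}

\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheoremstyle{break_italics}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break_italics}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheoremstyle{break_upright}{\topsep}{\topsep}{}{}{\bfseries}{}{\newline}{}
\theoremstyle{break_upright}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Set}{\mathbf{Set}}
\newcommand{\A}{\mathbb{A}}
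\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\suppt}{\mathrm{suppt}}
\newcommand{\crisp}{\mathrm{crisp}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\cmark}{\checkmark}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{Exact criteria for expressing automata problems in\\ coalgebraic higher-order modal fixed-point logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tay, Beohar, and Grellois express the value of a finite $(F,\B)$-automaton in coalgebraic HFL, provided that $F$ preserves inclusions and weak wide pullbacks and has elements with suitable supports. We extend their modalities $\Box$ and $\Diamond$ to all set functors. We then determine exactly the functors $F$ for which the value is always expressible on a finite $F$-coalgebra with propositions, using $\Box$, $\Diamond$, and the modality of the automaton. For all of these functors, one fixed order-1 formula without greatest fixed points suffices. We also answer their question on language emptiness. For the same functors, non-emptiness is expressible once one truth value is added to $\B$. Over $\B$ itself, it is expressible for all these functors, independently of the modality, if and only if $\top$ is not a countable join of smaller elements.
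\end{abstract}

\tableofcontents

\section{Introduction}

The higher-order modal fixed-point logic (HFL) of \citet{VV2004} combines the modal $\mu$-calculus with the simply-typed $\lambda$-calculus. Its probabilistic version is due to \citet*{MKT2021}. Their Theorem~3.5 shows that the value of a probabilistic automaton is the value of an order-1 formula on a finite Markov chain. Since the value-1 problem is undecidable \citep[Theorem~4]{GO2010}, so is model checking for their logic.

Predicate liftings \citep{Pattinson2003} make it possible to treat such logics for many kinds of system at once, as \citet*{CKP2011} did for the $\mu$-calculus. \citet*{TBG2026} did this for HFL, with a set functor $F$ and a complete lattice $\B$ of truth values as parameters. Their main result, Theorem~3.4, carries the probabilistic reduction over to $(F,\B)$-automata. It assumes that $F$ preserves inclusions and weak wide pullbacks, and that $F$ has elements whose support is as large as the input alphabet. The first assumption excludes monotone neighbourhood frames. The second excludes binary trees as soon as there are three letters. Their Question~4.3 asks whether language (non-)emptiness has a similar reduction.

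We find the exact scope of this theorem. We define $\Box$ and $\Diamond$ for every set functor, and use them to single out the \emph{admissible} functors (Definition~\ref{def:admissible}). For admissible $F$, the value of every finite automaton is the value of one sentence $\Phi$ on a coalgebra with at most quadratically many states. The sentence has order 1, contains no greatest fixed point, and does not depend on the functor, the lattice, or the alphabet. For every other $F$, there is an automaton whose value is not expressed on any finite coalgebra by any sentence of any order built from its modality, $\Box$, $\Diamond$, and propositions (Theorem~\ref{thm:main}). Among functors that preserve inclusions and weak wide pullbacks, the only exceptions are $A\times(-)+C$ with $C\neq\varnothing$ and $|A+C|\geq2$. The positive half comes from a stronger fact: for admissible $F$, the whole logic of finite systems with input letters translates into the logic of finite systems without them (Theorem~\ref{thm:simulation}).

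The answer to the question on emptiness depends on what a reduction may change. For admissible $F$, it is positive if we may add one truth value and adjust the modality accordingly (Theorem~\ref{thm:plus}). If the lattice is kept and the reduction must not depend on the modality, then the sufficient condition noted by \citet{TBG2026}, weakened to countable sets, is also necessary (Theorem~\ref{thm:lattice}). Finally, there is a setting satisfying all their hypotheses, with a non-computable modality, in which emptiness is not even Turing reducible to model checking (Theorem~\ref{thm:turing}).

Several ingredients are borrowed. The fixed-point formula in Lemma~\ref{lem:orbit} is that of \citet{MKT2021}. Simulating several modalities by one, with the help of auxiliary states, goes back to \citet{Thomason1974} for Kripke frames; see also \citet{KW1999} and \citet*{GPV2003}. Supports for arbitrary set functors were studied by \citet{Gumm2005}, who showed that they are natural only when preimages are preserved. This is why we work with a weaker notion. Our formula for $\Box$ is an integral in the style of \citet{Sugeno1974}, and Lemma~\ref{lem:transfer} is a standard logical-relations argument \citep{Statman1985}.

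\section{Syntax and semantics}

We recall the logic of \citet[Section~2]{TBG2026}. Types and formulas are given by
\begin{align*}
\tau &\Coloneqq \bullet \mid \tau\to\tau,\\
\varphi &\Coloneqq \top\mid\bot\mid X\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\heartsuit(\varphi,\dots,\varphi)\mid\lambda X^\tau.\varphi\mid\varphi\varphi\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi,
\end{align*}
where $\heartsuit$ ranges over modality symbols of finite arity. Formulas are simply typed, with the lattice operations and modality symbols acting at type $\bullet$. A \emph{sentence} is a closed formula of type $\bullet$. The type $\bullet$ has order $0$, and $\mathrm{ord}(\tau_1\to\tau_2)=\max(\mathrm{ord}(\tau_1)+1,\mathrm{ord}(\tau_2))$. The order of a formula is the largest order of the type of a subformula. Our bounds also hold if, as in \citet{TBG2026}, only closed subformulas are counted.

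All lattices of truth values are complete and have $\bot\neq\top$. A \emph{structure} consists of a set $S$, such a lattice $\B$, and a monotone map $(\B^S)^r\to\B^S$ for each $r$-ary symbol. The type $\bullet$ denotes $\B^S$, and an arrow type denotes the monotone maps, ordered pointwise. Formulas are interpreted in the evident way, with $\mu$ and $\nu$ as least and greatest fixed points. A sentence \emph{holds} at $s\in S$ if its value there is $\top$.

\begin{lemma}\label{lem:transfer}
Consider structures on $(S,\B)$ and $(S',\B')$ for the same symbols. Let $R\subseteq\B^S\times(\B')^{S'}$ be closed under arbitrary suprema and infima, including empty ones. Suppose that the two interpretations of each symbol send $R$-related arguments to $R$-related results. Then the two denotations of every sentence are $R$-related.
\end{lemma}
\begin{proof}
Put $R_\bullet\coloneqq R$. Let $R_{\tau_1\to\tau_2}$ relate two monotone maps if they send $R_{\tau_1}$-related arguments to $R_{\tau_2}$-related results. Suprema and infima of monotone maps are pointwise, so each $R_\tau$ is closed under both.

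Let $(f,f')\in R_{\tau\to\tau}$. The transfinite iterations of $f$ and $f'$ from the bottom elements are related at every ordinal, so the least fixed points are related. Dually, so are the greatest fixed points. Induction on typing derivations now shows that every formula has related denotations in related environments.
\end{proof}

\begin{lemma}\label{lem:orbit}
Let $\psi_1,\dots,\psi_m$ be formulas of type $\bullet$ with no free variable other than $X:\bullet$, defining maps $f_1,\dots,f_m\colon\B^S\to\B^S$. Let the \emph{orbit} $O(h)$ be the least set containing $h$ and closed under these maps. Then $\mu G^{\bullet\to\bullet}.\lambda X^\bullet.\big(X\lor\bigvee_iG\psi_i\big)$ denotes $h\mapsto\sup O(h)$.
\end{lemma}
\begin{proof}
This map is a supremum of monotone maps, and it is a fixed point because $O(h)=\{h\}\cup\bigcup_iO(f_ih)$. Any fixed point $G$ satisfies $G(h)\geq h$ and $G(h)\geq G(f_ih)$ for all $h$ and $i$. Hence $G(h)\geq\sup O(h)$.
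\end{proof}

Let $F\colon\Set\to\Set$ be any functor, and let $\Pow$ be the covariant power set functor. An $r$-ary \emph{modality} over $\B$ is a family of monotone maps $\heartsuit_X\colon(\B^X)^r\to\B^{FX}$ that is natural in $X$. That is, $\heartsuit_Y(\vec h)(Ff(t))=\heartsuit_X(\vec h\circ f)(t)$ for $f\colon X\to Y$ and $t\in FX$.

\begin{definition}
Let $\Sigma$ be a non-empty finite alphabet and $\Prop$ a finite set of propositions. A \emph{$(\Sigma,\Prop)$-system} $\Q$ is a non-empty set $Q$ with a map $\delta\colon Q\times\Sigma\to FQ$ and a labelling $Q\to\Pow(\Prop)$. Its language has a symbol $\heartsuit^c$ for each modality symbol $\heartsuit$ and each $c\in\Sigma$. Once $\heartsuit$ is read as a modality, this symbol is interpreted by
\[
\heartsuit^c(\vec h)(q)\coloneqq\heartsuit_Q(\vec h)(\delta(q,c)).
\]
Each proposition is a nullary symbol, with value $\top$ at the states that it labels and $\bot$ elsewhere.

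A \emph{model} $\MS$ is a system with one letter, that is, an $(F(-)\times\Pow(\Prop))$-coalgebra. We write its transition map as $\sigma\colon S\to FS$ and omit the superscript $c$.
\end{definition}

We next define $\Box$ and $\Diamond$ without assumptions on $F$. A unary modality over the two-element lattice is a natural family of monotone maps $\ell_X\colon\Pow X\to\Pow FX$, where naturality refers to preimages. Call it \emph{strict} if $\ell_X(\varnothing)=\varnothing$ for all $X$.

\begin{definition}\label{def:diamond}
A set $V\subseteq X$ is a \emph{weak support} of $t\in FX$ if $t\notin\ell_X(X\setminus V)$ for every strict $\ell$. Let $\N(t)$ be the set of weak supports of $t$. For $h\colon X\to\B$, put
\[
\Box_X(h)(t)\coloneqq\sup_{V\in\N(t)}\inf h[V],\qquad
\Diamond_X(h)(t)\coloneqq\inf_{V\in\N(t)}\sup h[V].
\]
\end{definition}

The family $\N(t)$ contains $X$ and is closed under supersets. For $f\colon X\to Y$, the naturality of each $\ell$ gives
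\begin{equation}\label{eq:nat}
W\in\N(Ff(t))\iff f^{-1}[W]\in\N(t).
\end{equation}

We call the elements of $F1$ \emph{shapes}. The shape $\sh(t)$ of $t\in FX$ is its image under $F(X\to1)$. For a shape $u$ and a modality $\heartsuit$, define $\widehat\heartsuit_u\colon\B^r\to\B$ by $\widehat\heartsuit_u(\vec b)\coloneqq\heartsuit_1(\vec b)(u)$. For $x\in X$, regarded as a map $1\to X$, write $u[x]\coloneqq Fx(u)$. This element has shape $u$.

\begin{proposition}\label{prop:support}
The following hold for every functor $F$.
\begin{enumerate}
\item $\Box$ and $\Diamond$ are modalities.
\item For every modality $\heartsuit$, every $t\in FX$ of shape $u$, and every $V\in\N(t)$,
\[
\widehat\heartsuit_u(\inf h_1[V],\dots,\inf h_r[V])\leq\heartsuit_X(\vec h)(t)\leq\widehat\heartsuit_u(\sup h_1[V],\dots,\sup h_r[V]).
\]
\item If $F$ preserves inclusions and weak wide pullbacks, then $\N(t)$ consists of the supersets of $\suppt(t)\coloneqq\bigcap\{V\subseteq X:t\in FV\}$. Hence $\Box$ and $\Diamond$ agree with those of \citet[Definition~3.2]{TBG2026}.
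\end{enumerate}
\end{proposition}
\begin{proof}
(1) Monotonicity is clear. Let $f\colon X\to Y$ and $h\colon Y\to\B$. If $V\in\N(t)$, then $f[V]\in\N(Ff(t))$ by \eqref{eq:nat}. So $\Diamond_Y(h)(Ff(t))\leq\Diamond_X(hf)(t)$. If $W\in\N(Ff(t))$, then $f^{-1}[W]$ belongs to $\N(t)$ and its image lies in $W$. This gives the reverse inequality. The case of $\Box$ is dual.

(2) Put $b_i\coloneqq\sup h_i[V]$. For $U\subseteq Y$, let $k_i^U\colon Y\to\B$ be $\top$ on $U$ and $b_i$ elsewhere. Define
\[
\ell_Y(U)\coloneqq\{\,t'\in FY:\heartsuit_Y(k_1^U,\dots,k_r^U)(t')\not\leq\widehat\heartsuit_{\sh(t')}(\vec b)\,\}.
\]
This family is monotone. It is natural because $\heartsuit$ is natural and each $Ff$ preserves shapes. It is strict by the naturality of $\heartsuit$ along $Y\to1$. Thus $t\notin\ell_X(X\setminus V)$. Since $h_i\leq k_i^{X\setminus V}$, the upper bound follows. The lower bound is the upper bound for the opposite lattice.

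(3) Weak preservation of the pullback of $W\subseteq Y$ along $f$ shows that $Ff(t)\in FW$ if and only if $t\in F(f^{-1}[W])$. So $\ell_X(U)\coloneqq FX\setminus F(X\setminus U)$ is a strict modality, and $V\in\N(t)$ implies $t\in FV$. The converse is \eqref{eq:nat} for the inclusion $V\subseteq X$. Finally, intersections are wide pullbacks, so $t\in F(\suppt(t))$.
\end{proof}

\begin{definition}\label{def:admissible}
An element $t\in FX$ is \emph{dead} if $\varnothing\in\N(t)$, and \emph{live} otherwise. A point $x\in X$ is \emph{essential} for $t$ if there is $V\notin\N(t)$ with $V\cup\{x\}\in\N(t)$. The functor $F$ is \emph{branching} if some $t\in FX$, with $X$ finite, has two distinct essential points.

The functor $F$ is \emph{admissible} if it is branching, or has no dead shape, or has exactly one shape.
\end{definition}

By \eqref{eq:nat}, an element is dead exactly when its shape is dead. Dead elements have no essential points. We say that $t\in FX$ has \emph{successor} $x$ if $\N(t)=\{V\subseteq X:x\in V\}$.

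\begin{lemma}\label{lem:linear}
Let $t\in FX$ have shape $u$, and let $\heartsuit$ be a modality.
\begin{enumerate}
\item If $t$ is dead, then $\heartsuit_X(\vec h)(t)=\widehat\heartsuit_u(\bot,\dots,\bot)$, $\Diamond_X(h)(t)=\bot$, and $\Box_X(h)(t)=\top$.
\item If $t$ has successor $x$, then $\heartsuit_X(\vec h)(t)=\widehat\heartsuit_u(\vec h(x))$ and $\Diamond_X(h)(t)=\Box_X(h)(t)=h(x)$.
\item If $u$ is live, then $u[x]$ has successor $x$.
\item If $F$ is not branching, $X$ is finite, and $t$ is live, then $t$ has a successor.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (1) and (2) follow from Definition~\ref{def:diamond} and Proposition~\ref{prop:support}(2), with $V=\varnothing$ and $V=\{x\}$ respectively. Part (3) is an instance of \eqref{eq:nat}.

For (4), adding or removing an inessential point does not affect membership in $\N(t)$. As $X$ is finite, membership therefore depends only on the essential points. There is at least one of these, since $\varnothing\notin\N(t)$ and $X\in\N(t)$. There is at most one by assumption, and it is the successor.
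\end{proof}

\begin{example}
Suppose that $F$ preserves inclusions and weak wide pullbacks. By Proposition~\ref{prop:support}(3) and \eqref{eq:nat}, the essential points of $t$ are the members of $\suppt(t)$, and $\suppt(Ff(t))=f[\suppt(t)]$. If some support has two distinct members, then separating them by a map into a two-element set shows that $F$ is branching. This covers $\Pow$, the distribution functor, and the tree functor $X\mapsto X^2+X+1$. It also covers every functor to which \citet[Theorem~3.4]{TBG2026} applies with at least two letters.

Otherwise every support has at most one member. Then $F\cong A\times(-)+C$, where $C=F\varnothing$ is the set of dead shapes and $A=F1\setminus F\varnothing$ is the set of live shapes. Such a functor fails to be admissible exactly when $C\neq\varnothing$ and $|A+C|\geq2$. \qed
\end{example}

\begin{example}
The monotone neighbourhood functor sends $X$ to the set of upward-closed families of subsets of $X$. It does not preserve weak pullbacks. The modality $\ell_X(U)\coloneqq\{t:U\in t\text{ and }\varnothing\notin t\}$ is strict. It shows that the family of non-empty subsets of $\{0,1\}$ has no weak support other than $\{0,1\}$. So this functor is branching, and hence admissible. \qed
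\end{example}

\section{The top-value problem}

It is convenient to separate the modality of an automaton \citep[Definition~3.3]{TBG2026} from the rest of its data.

\begin{definition}
A \emph{skeleton} $K$ is a finite $(\Sigma,\{\cmark\})$-system with an initial state $q_0$. Its states labelled $\cmark$ are \emph{accepting}. A \emph{finite $(F,\B)$-automaton} $\A=(K,\heartsuit)$ is a skeleton with a unary modality over $\B$. Let $\A(q,\varepsilon)$ be $\top$ for accepting $q$ and $\bot$ for other $q$, and put
\[
\A(q,cw)\coloneqq\heartsuit_Q(\A(-,w))(\delta(q,c)),\qquad\val(\A)\coloneqq\sup_{w\in\Sigma^*}\A(q_0,w).
\]
The \emph{top-value problem} is to decide whether $\val(\A)=\top$.
\end{definition}

By Lemma~\ref{lem:orbit}, the sentence $\big(\mu G^{\bullet\to\bullet}.\lambda X^\bullet.(X\lor\bigvee_{c\in\Sigma}G(\heartsuit^cX))\big)\cmark$ has value $\val(\A)$ at the state $q_0$ of $K$ itself. This settles one-letter alphabets for every functor. For larger alphabets the task is to pass from a system to a model. We do so for all sentences at once.

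\begin{theorem}\label{thm:simulation}
Fix $\Sigma$ and $\Prop$. There is a translation $\varphi\mapsto\varphi^*$ from the language of $(\Sigma,\Prop)$-systems to the language of models with the following properties.
\begin{enumerate}
\item It introduces only $\Diamond$ and $|\Sigma|+7$ propositions as new symbols, and it introduces no $\nu$. Moreover, $\mathrm{ord}(\varphi^*)\leq\max(1,\mathrm{ord}(\varphi))$.
\item For every admissible $F$ and every finite $(\Sigma,\Prop)$-system $\Q$, there are a finite model $\MS$ and a map $\iota\colon Q\to S$ such that
\[
\sem{\varphi^*}_\MS\circ\iota=\sem{\varphi}_\Q
\]
for every sentence $\varphi$, every lattice $\B$, and every choice of modalities over $\B$.
\item In (2), $|S|\leq6|Q||\Sigma|$ if $F$ is branching, and $|S|\leq2|Q|^2|\Sigma|$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Sigma=\{0,\dots,m-1\}$. The new propositions are $\mathsf a,\mathsf a',\mathsf b,\mathsf b',\mathsf p_1,\mathsf p_2,\mathsf p_3$, and $\mathsf e_c$ for $c\in\Sigma$. For each $r$-ary symbol $\heartsuit^c$ we shall define formulas $M_1,M_2,M_3$ in the variables $\vec X=X_1,\dots,X_r$, and put
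\[
M_{\heartsuit,c}\coloneqq\lambda X_1^\bullet\dots\lambda X_r^\bullet.\big((\mathsf p_1\land M_1)\lor(\mathsf p_2\land M_2)\lor(\mathsf p_3\land M_3)\big).
\]
The translation sends $\heartsuit^c(\varphi_1,\dots,\varphi_r)$ to $M_{\heartsuit,c}\,\varphi_1^*\dots\varphi_r^*$. It leaves propositions unchanged and commutes with the other constructs. Property (1) will be visible from the definitions.

We distinguish three cases. In Case $j$, the proposition $\mathsf p_j$ labels every state and the other two $\mathsf p_i$ label none, so only $M_j$ matters. We may regard $\sem{\varphi^*}_\MS$ as the denotation of $\varphi$ in the structure on $S$ that interprets $\heartsuit^c$ by $M_{\heartsuit,c}$. In each case we compare this structure with $\Q$ by Lemma~\ref{lem:transfer}.

\medskip\noindent\emph{Case 1: $F$ is branching.}
Choose a finite set $Z$ and $t\in FZ$ with distinct essential points $x$ and $y$. For $z\in\{x,y\}$, choose $V_z\notin\N(t)$ with $V_z\cup\{z\}\in\N(t)$. By \eqref{eq:nat}, we may identify points of $Z\setminus\{x,y\}$ that agree on membership in both $V_x$ and $V_y$. So we may assume that $|Z|\leq6$.

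Put $U_z\coloneqq Z\setminus(V_z\cup\{z\})$. For $h\colon Z\to\B$, we claim that
\begin{equation}\label{eq:select}
\text{if $h$ is $\bot$ on $V_z$ and $\top$ on $U_z$, then $\Diamond_Z(h)(t)=h(z)$.}
\end{equation}
Indeed, the supremum of $h$ on the weak support $V_z\cup\{z\}$ is $h(z)$. No weak support is contained in $V_z$, so every weak support contains $z$ or meets $U_z$. The supremum of $h$ on it is therefore at least $h(z)$.

Let $S\coloneqq Q\times\Sigma\times Z$ and $\iota(q)\coloneqq(q,0,y)$. Define $f_{q,i}\colon Z\to S$ by $f_{q,i}(y)\coloneqq(q,i+1,y)$, with addition modulo $m$, and $f_{q,i}(z)\coloneqq(q,i,z)$ for $z\neq y$. Put
\[
\sigma(q,i,z)\coloneqq\begin{cases}Ff_{q,i}(t),&\text{if }z=y,\\ F\iota(\delta(q,i)),&\text{otherwise}.\end{cases}
\]
The state $(q,i,z)$ inherits the labels of $q$. It also carries $\mathsf a$ if $z=x$, $\mathsf a'$ if $z\in U_x$, $\mathsf b$ if $z=y$, and $\mathsf b'$ if $z\in U_y$. Define
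\[
\mathsf{Get}(\psi)\coloneqq\Diamond(\mathsf a'\lor(\mathsf a\land\psi)),\qquad
\mathsf{Next}(\psi)\coloneqq\Diamond(\mathsf b'\lor(\mathsf b\land\psi)).
\]
The third coordinate of $f_{q,i}(z)$ is always $z$. Hence the naturality of $\Diamond$ and \eqref{eq:select} give
\[
\sem{\mathsf{Get}(\psi)}(q,i,y)=\sem\psi(q,i,x),\qquad
\sem{\mathsf{Next}(\psi)}(q,i,y)=\sem\psi(q,i+1,y).
\]
Let $M_1$ be the result of applying $\mathsf{Next}$ exactly $c$ times to $\mathsf{Get}(\heartsuit(\vec X))$. When $\vec X$ denotes $\vec h$, the value of $M_1$ at $\iota(q)$ is
\[
\heartsuit_S(\vec h)(\sigma(q,c,x))=\heartsuit_S(\vec h)\big(F\iota(\delta(q,c))\big)=\heartsuit_Q(\vec h\circ\iota)(\delta(q,c)).
\]
So Lemma~\ref{lem:transfer} applies to $R\coloneqq\{(h\circ\iota,h):h\in\B^S\}$, which gives (2).

\medskip\noindent\emph{Case 2: $F$ is not branching and has no dead shape.}
We lay out the transitions along a single cycle. Write $Q=\{0,\dots,n-1\}$ and enumerate $Q\times\Sigma$ as $(q_k,c_k)$ for $0\leq k<nm$. By Lemma~\ref{lem:linear}(4), the element $\delta(q_k,c_k)$ has a successor $q_k'$. Let $u_k$ be its shape.

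Let $S\coloneqq\mathbb Z/2n^2m\mathbb Z$ and $\iota(q)\coloneqq q$, and let $\pi\colon S\to Q$ be reduction modulo $n$. The $k$-th \emph{block} is $\{2nk,\dots,2nk+2n-1\}$. For $s$ in this block, put $\sigma(s)\coloneqq u_k[s+1]$. By Lemma~\ref{lem:linear}, $\Diamond$ acts on $\B^S$ as the shift $(\rho h)(s)\coloneqq h(s+1)$. Set
\[
\alpha_k\coloneqq2nk+q_k,\qquad\beta_k\coloneqq2nk+n-1+q_k'.
\]
Both positions lie in the $k$-th block, with $\alpha_k\leq\beta_k$. Also $\pi(\alpha_k)=q_k$ and $\pi(\beta_k+1)=q_k'$.

A state $s$ inherits the labels of $\pi(s)$, and carries $\mathsf a$ if $\pi(s)=0$. The states $\beta_k$ carry $\mathsf b$, and all other states carry $\mathsf b'$. The state $\alpha_k$ carries $\mathsf e_{c_k}$. Using fresh bound variables, define
\begin{align*}
\mathsf E(\psi)&\coloneqq\mu W^\bullet.(\psi\lor\Diamond W),\\
\mathsf{Per}(\psi)&\coloneqq\Big(\mu G^{\bullet\to\bullet\to\bullet}.\lambda X^\bullet.\lambda Y^\bullet.\big((X\land\mathsf E(\mathsf a\land Y))\lor G(\Diamond X)(\Diamond Y)\big)\Big)\,\psi\,\mathsf a,\\
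D&\coloneqq\mu W^\bullet.\big((\mathsf b\land\heartsuit(\vec X))\lor(\mathsf b'\land\Diamond W)\big),\\
M_2&\coloneqq\mathsf{Per}(\mathsf e_c\land D).
\end{align*}
As $S$ is a cycle, $\mathsf E$ sends $h$ to the constant function with value $\sup h[S]$. The fixed point in $\mathsf{Per}$ is
\[
(h,h')\mapsto\sup_{j<\omega}\big(\rho^jh\land\mathsf E(\sem{\mathsf a}\land\rho^jh')\big).
\]
Indeed, this map satisfies the fixed-point equation, and unfolding shows that it lies below every solution. For $h'=\sem{\mathsf a}$, the second conjunct is $\top$ if $n$ divides $j$ and $\bot$ otherwise. Therefore
\begin{equation}\label{eq:per}
\sem{\mathsf{Per}(\psi)}(s)=\sup\{\,\sem\psi(s'):\pi(s')=\pi(s)\,\}.
\end{equation}

Now let $\vec X$ denote $\vec g\circ\pi$, where $\vec g\in(\B^Q)^r$. The first state labelled $\mathsf b$ at or after $\alpha_k$ is $\beta_k$. Unfolding $D$ up to that state and using Lemma~\ref{lem:linear} twice, we obtain
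\[
\sem D(\alpha_k)=\heartsuit_S(\vec g\circ\pi)(u_k[\beta_k+1])=\widehat\heartsuit_{u_k}(\vec g(q_k'))=\heartsuit_Q(\vec g)(\delta(q_k,c_k)).
\]
Each fibre $\pi^{-1}(q)$ contains exactly one state labelled $\mathsf e_c$, namely the $\alpha_k$ with $(q_k,c_k)=(q,c)$. By \eqref{eq:per}, $M_2$ denotes $\heartsuit^c(\vec g)\circ\pi$. So Lemma~\ref{lem:transfer} applies to $R\coloneqq\{(g,g\circ\pi):g\in\B^Q\}$. Since $\pi\iota$ is the identity, (2) follows.

\medskip\noindent\emph{Case 3: $F$ has exactly one shape, and it is dead.}
By Lemma~\ref{lem:linear}(1), every modality is constant. Take $S\coloneqq Q$ with its labels, $\iota$ the identity, $\sigma\coloneqq\delta(-,0)$, and $M_3\coloneqq\heartsuit(\vec X)$. The two structures then coincide.

\medskip
These cases cover all admissible functors, and (3) holds in each of them.
\end{proof}

We turn to the functors that are not admissible. A \emph{basic sentence} is a sentence in the language of models, of any order, whose symbols are among $\Box$, $\Diamond$, one unary symbol $\heartsuit$, and any propositions. Define $\crisp\colon\B\to\{\bot,\top\}$ by sending $\top$ to $\top$ and everything else to $\bot$.

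Suppose that $F$ has a live shape $u$ and a dead shape $u'$. For a prime $p$, let $K_p$ be the skeleton with states $\mathbb Z/p\mathbb Z$, initial state $0$, no accepting state, alphabet $\{0,1\}$, and
\[
\delta(q,c)\coloneqq\begin{cases}u'[0],&\text{if }q=0\text{ and }c=1,\\u[q+1],&\text{otherwise}.\end{cases}
\]

\begin{proposition}\label{prop:obstruction}
Suppose that $F$ is not branching and has both a live and a dead shape. For every set $\Pi$ of primes, there are a lattice $\B$ and a unary modality $\heartsuit$ with the following properties.
\begin{enumerate}
\item For each prime $p$, $\val(K_p,\Diamond)=\bot$, whereas $\val(K_p,\heartsuit)=\top$ if and only if $p\notin\Pi$.
\item A basic sentence holds at a state of a finite model if and only if it holds there with $\heartsuit$ read as $\Diamond$. The latter may be evaluated over either $\B$ or $\{\bot,\top\}$.
\item For $p\in\Pi$, no basic sentence takes the value $\val(K_p,\heartsuit)$ at a state of a finite model.
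\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal Z$ consist of the finite subsets of $\omega$ and all residue classes in $\omega$ modulo primes in $\Pi$. This family is closed under $I\mapsto I^-\coloneqq\{n:n+1\in I\}$. Put $\B\coloneqq\Pow(\mathcal Z)$ and
\[
g(b)\coloneqq\{I\in\mathcal Z:I^-\in b\},\qquad x_n\coloneqq\{I\in\mathcal Z:n\notin I\}.
\]
The map $g\colon\B\to\B$ preserves all unions and intersections, and $g(x_n)=x_{n+1}$. Let $\heartsuit_X(h)(t)$ be $x_0$ if $t$ is dead, and $g(\Diamond_X(h)(t))$ if $t$ is live. This is a modality, since deadness depends only on the shape.

(1) Clearly $\val(K_p,\Diamond)=\bot$. Under $\heartsuit$, a word has value $g^n(x_0)=x_n$ if its run first takes the dead transition after $n$ live ones. It has value $\bot$ if its run never takes the dead transition. The possible $n$ are the multiples of $p$. The only possible member of $\mathcal Z$ containing the set $p\omega$ of these multiples is $p\omega$ itself. Thus
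\[
\val(K_p,\heartsuit)=\bigcup_{n\in p\omega}x_n=\mathcal Z\setminus\{p\omega\},
\]
which is $\top$ exactly when $p\notin\Pi$.

(2) In a finite model, each $\sigma(s)$ is dead or has a successor, by Lemma~\ref{lem:linear}(4). Follow successors from $s$. If this path ends after $d$ steps, let $C_s$ be the sublattice of $\B$ generated by $\bot,\top,x_0,\dots,x_d$. If it never ends, let $C_s\coloneqq\{\bot,\top\}$. Each $C_s$ is finite. In the first case, every element of $C_s\setminus\{\top\}$ lies below $x_0\cup\dots\cup x_d$, which omits the finite set $\{0,\dots,d\}$. So $\crisp$ preserves all suprema and infima on each $C_s$, and the relation
\begin{equation}\label{eq:crisp}
R\coloneqq\{\,(h,\crisp\circ h):h(s)\in C_s\text{ for all }s\,\}
\end{equation}
is closed under suprema and infima.

Compare the given structure with the one that reads $\heartsuit$ as $\Diamond$, over either $\B$ or $\{\bot,\top\}$. Propositions respect $R$. If $\sigma(s)$ is dead, then $\heartsuit,\Diamond,\Box$ give $x_0,\bot,\top\in C_s$ in the first structure and $\bot,\bot,\top$ in the second. If $\sigma(s)$ has successor $s'$, then $C_{s'}\subseteq C_s$ and $g[C_{s'}]\subseteq C_s$. Moreover, $\crisp\circ g=\crisp$ on $C_{s'}$, since $g(x_0\cup\dots\cup x_d)=x_1\cup\dots\cup x_{d+1}\neq\top$ for all $d$. So all symbols respect $R$, and Lemma~\ref{lem:transfer} gives (2).

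(3) The same application of the lemma shows that $\sem\varphi(s)\in C_s$ for every basic sentence $\varphi$. For $p\in\Pi$, the element $\mathcal Z\setminus\{p\omega\}$ differs from $\top$ but contains all finite sets. Hence it belongs to no $C_s$.
\end{proof}

We can now prove the main theorem. Its conditions (3) and (4) are weak forms of the two conclusions of \citet[Theorem~3.4]{TBG2026}, whose coalgebra and formula are also independent of how $\heartsuit$ is read.

\begin{theorem}\label{thm:main}
There is a basic sentence $\Phi$, of order $1$ and without $\nu$, such that the following are equivalent for every functor $F\colon\Set\to\Set$.
\begin{enumerate}
\item $F$ is admissible.
\item For every skeleton $K$, there is a finite pointed model $(\MS_K,s_K)$ such that
\[
\sem\Phi_{\MS_K}(s_K)=\val(K,\heartsuit)
\]
for every lattice $\B$ and every unary modality $\heartsuit$ over $\B$.
\item For every $\B$ and every finite two-letter $(F,\B)$-automaton $\A$, some basic sentence takes the value $\val(\A)$ at some state of a finite model.
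\item For every $\B$ and every two-letter skeleton $K$, there are a finite pointed model and a basic sentence such that, for every unary modality $\heartsuit$ over $\B$, the sentence holds if and only if $\val(K,\heartsuit)=\top$.
\end{enumerate}
The model in (2) can be taken to have at most $12|Q||\Sigma|$ states if $F$ is branching, and at most $4|Q|^2|\Sigma|^2$ states otherwise.
\end{theorem}
\begin{proof}
Over the two letters $\mathsf s$ (step) and $\mathsf r$ (rotate), define
\[
\Psi\coloneqq\Big(\mu G^{\bullet\to\bullet}.\lambda X^\bullet.\big(X\lor G(\heartsuit^{\mathsf s}X)\lor G(\Diamond^{\mathsf r}X)\big)\Big)\cmark,
\]
and let $\Phi\coloneqq\Psi^*$ be its translation under Theorem~\ref{thm:simulation}.

Assume (1), and let $K$ be a skeleton with $\Sigma=\{0,\dots,m-1\}$. Since $K$ has a transition, $F$ has a shape. Choose a shape $u$, live if possible. Let $\kappa(q)\coloneqq(q,0)$, and define a two-letter system on $Q\times\Sigma$ by
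\[
\delta'((q,i),\mathsf s)\coloneqq F\kappa(\delta(q,i)),\qquad
\delta'((q,i),\mathsf r)\coloneqq u[(q,i+1\bmod m)].
\]
Label $(q,i)$ by $\cmark$ if $q$ is accepting. Let $\A=(K,\heartsuit)$. By Theorem~\ref{thm:simulation}, both (2) and the size bounds follow once we show that $\sem\Psi(q_0,0)=\val(\A)$ in this system.

Suppose that $u$ is live. For words $w_0,\dots,w_{m-1}$, let $\langle w_0,\dots,w_{m-1}\rangle$ be the function $(q,i)\mapsto\A(q,w_i)$. Then $\cmark$ denotes $\langle\varepsilon,\dots,\varepsilon\rangle$. Naturality and Lemma~\ref{lem:linear} give
\begin{align*}
\heartsuit^{\mathsf s}\langle w_0,\dots,w_{m-1}\rangle&=\langle0w_0,\,1w_0,\,\dots,\,(m-1)w_0\rangle,\\
\Diamond^{\mathsf r}\langle w_0,\dots,w_{m-1}\rangle&=\langle w_1,\dots,w_{m-1},w_0\rangle.
\end{align*}
So the orbit of $\sem\cmark$ consists of functions of this form. One step followed by $c$ rotations changes the first word from $w_0$ to $cw_0$. Hence every word occurs in first position, and Lemma~\ref{lem:orbit} gives $\sem\Psi(q_0,0)=\val(\A)$.

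If there is no live shape, then $F$ is not branching, so by admissibility $u$ is its only shape. Every non-empty word then has value $b\coloneqq\widehat\heartsuit_u(\bot)$. The operators $\heartsuit^{\mathsf s}$ and $\Diamond^{\mathsf r}$ are constant, with values $b$ and $\bot$. Both sides of the desired equality are $\A(q_0,\varepsilon)\lor b$. This proves (2).

Clearly (2) implies both (3) and (4). It remains to refute (3) and (4) when $F$ is not admissible. Such an $F$ is not branching, has a dead shape, and has at least two shapes.

If $F$ has a live shape, apply Proposition~\ref{prop:obstruction} with $\Pi=\{2\}$. The automaton $(K_2,\heartsuit)$ refutes (3). The skeleton $K_3$ refutes (4): its values under $\heartsuit$ and $\Diamond$ are $\top$ and $\bot$, yet the same basic sentences hold under both readings.

Otherwise all shapes are dead. Choose distinct shapes $u$ and $u'$. Let $K$ have one non-accepting state $q$, with $\delta(q,0)\coloneqq u[q]$ and $\delta(q,1)\coloneqq u'[q]$. Put $\B\coloneqq\Pow(\{0,1,2\})$. Each map $k\colon F1\to\B\setminus\{\top\}$ defines a modality $\heartsuit_X(h)(t)\coloneqq k(\sh(t))$, for which $\val(K,\heartsuit)=k(u)\cup k(u')$.

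In any model, $\Diamond$ and $\Box$ are constantly $\bot$ and $\top$. So Lemma~\ref{lem:transfer} applies to the relation \eqref{eq:crisp} with $C_s\coloneqq\{\bot,k(\sh(\sigma(s))),\top\}$, where the second structure again reads $\heartsuit$ as $\Diamond$. Thus the value of a basic sentence at $s$ lies in $C_s$, and the same basic sentences hold under both readings. Taking $k(u)=\{0\}$ and $k=\{1\}$ elsewhere gives the value $\{0,1\}$, which refutes (3). Taking $k(u)=\{0\}$ and $k=\{1,2\}$ elsewhere gives the value $\top$, whereas $\val(K,\Diamond)=\bot$. This refutes (4).
\end{proof}

For an inadmissible functor, even a reduction tailored to one modality may fail to exist.

\begin{corollary}
Let $FX\coloneqq X+1$, a functor that preserves inclusions and weak wide pullbacks. There are $\B$ and $\heartsuit$ for which model checking basic sentences on finite models is decidable, while the top-value problem for finite two-letter automata is undecidable.
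\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:obstruction} to an undecidable set $\Pi$ of primes. Part (1) gives undecidability. Part (2) reduces model checking to evaluation over the two-element lattice, where every type denotes a finite set.
\end{proof}

\begin{remark}
The sentence $\Phi$ cannot do without an auxiliary modality. If only $\heartsuit$ and propositions are allowed, the last counterexample in the proof of Theorem~\ref{thm:main} applies to every functor with two shapes. Nor can an effective construction use order 0 in place of order 1. For probabilistic automata with rational probabilities, this would reduce the undecidable value-1 problem to the decidable order-0 fragment of the probabilistic logic \citep[Section~1]{MKT2021}.
\end{remark}

\section{The emptiness problem}

The \emph{language} of an automaton is $\Lang(\A)\coloneqq\{w\in\Sigma^*:\A(q_0,w)=\top\}$. It can be empty even though $\val(\A)=\top$. This discrepancy disappears after a small change of lattice, which gives a positive answer to \citet[Question~4.3]{TBG2026} for admissible functors.

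Let $\B^+$ be $\B$ with a new greatest element $\infty$. Let $e\colon\B\to\B^+$ send $\top_\B$ to $\infty$, and let $\pi\colon\B^+\to\B$ send $\infty$ to $\top_\B$. Both maps fix all other elements, and both are monotone. A unary modality $\heartsuit$ over $\B$ induces the modality $\heartsuit^+_X(h)\coloneqq e\circ\heartsuit_X(\pi\circ h)$ over $\B^+$.

\begin{theorem}\label{thm:plus}
Let $F$ be admissible and let $\A=(K,\heartsuit)$ be a finite $(F,\B)$-automaton. Then $\Lang(\A)\neq\varnothing$ if and only if $\Phi$ holds at $(\MS_K,s_K)$ over $\B^+$, with its modality symbol read as $\heartsuit^+$.
\end{theorem}
\begin{proof}
Let $\A^+\coloneqq(K,\heartsuit^+)$. Since $\pi e$ is the identity, induction on $w$ gives $\A^+(q,w)=e(\A(q,w))$. A subset of $\B^+$ has supremum $\infty$ only if it contains $\infty$. So $\val(\A^+)=\infty$ if and only if $\Lang(\A)\neq\varnothing$. Now apply Theorem~\ref{thm:main}.
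\end{proof}

We now keep the lattice and the modality unchanged. One obstacle is that sentences cannot tell whether a counter reaches the top very late or only in the limit. For $t\in\omega+1$, define a monotone map on $\omega+1$ by
\[
\inc_t(x)\coloneqq\begin{cases}x+1,&\text{if }x<t,\\\omega,&\text{otherwise}.\end{cases}
\]
Some finite iterate of $\inc_t$ sends $0$ to $\omega$ if and only if $t<\omega$.

\begin{lemma}\label{lem:counter}
Fix a pointed model $(\MS,s_0)$ for the functor $\Pow$ and a basic sentence $\varphi$. For $\theta\colon S\to\omega+1$, let $v(\theta)$ be the value of $\varphi$ at $s_0$ over $\omega+1$ when $\heartsuit$ is interpreted by
\[
(\heartsuit h)(s)\coloneqq\inc_{\theta(s)}(\sup h[\sigma(s)]).
\]
\begin{enumerate}
\item If $\theta\geq\theta'$ pointwise, then $v(\theta)\leq v(\theta')$.
\item For $1\leq n<\omega$, the number $\min(v(\theta),n)$ depends on $\theta$ only through $\min(\theta,n)$. For finite $\MS$, it is computable from $\MS$, $s_0$, $\varphi$, $n$, and $\min(\theta,n)$.
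\end{enumerate}
\end{lemma}
\begin{proof}
If $t\geq t'$, then $\inc_t\leq\inc_{t'}$. So (1) follows from Lemma~\ref{lem:transfer}, with the pointwise order as $R$.

For (2), the truncation $x\mapsto\min(x,n)$ from $\omega+1$ to $\{0,\dots,n\}$ preserves all suprema and infima. It therefore commutes with $\Box$, $\Diamond$, and the propositions. It carries $\inc_t$ to the map on $\{0,\dots,n\}$ that sends $x$ to $x+1$ if $x<\min(t,n)$, and to $n$ otherwise. Apply Lemma~\ref{lem:transfer} to the graph of truncation. It shows that $\min(v(\theta),n)$ is the value of $\varphi$ in a structure over $\{0,\dots,n\}$ determined by $\MS$ and $\min(\theta,n)$. If $\MS$ is finite, every type denotes a finite set in that structure.
\end{proof}

\begin{theorem}\label{thm:lattice}
The following are equivalent for every lattice $\B$ of truth values.
\begin{enumerate}
\item Every countable subset of $\B$ with supremum $\top$ contains $\top$.
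\item For every admissible $F$ and every finite $(F,\B)$-automaton $(K,\heartsuit)$, the sentence $\Phi$ holds at $(\MS_K,s_K)$ if and only if $\Lang(K,\heartsuit)\neq\varnothing$.
\item For $F=\Pow$ and every skeleton $K$, there are a pointed model, possibly infinite, and a basic sentence with the following property. The set of unary modalities $\heartsuit$ over $\B$ for which the sentence holds is either $\{\heartsuit:\Lang(K,\heartsuit)\neq\varnothing\}$ or its complement.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Sigma^*$ is countable, (1) implies (2) by Theorem~\ref{thm:main}. Since $\Pow$ is admissible, (2) implies (3). Suppose that (1) fails. We refute (3) in two cases.

\medskip\noindent\emph{Case 1: $\top=a\lor b$ for some $a,b\neq\top$.}
The elements $a$ and $b$ are incomparable, and $C\coloneqq\{\bot,a\land b,a,b,\top\}$ is a sublattice of $\B$. For $x\in\B$, let $\pi_a(x)$ be $\top$ if $x\geq a$, and $\bot$ otherwise. Define $\pi_b$ likewise. Both maps preserve all suprema and infima on $C$. Also, $x=\top$ if and only if $\pi_a(x)=\pi_b(x)=\top$. Define a modality with values in $C$ by
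\[
\spadesuit_X(h)(U)\coloneqq\big(a\land\Diamond_X(\pi_a\circ h)(U)\big)\lor\big(b\land\Box_X(\pi_b\circ h)(U)\big).
\]
Then
\begin{equation}\label{eq:product}
\pi_a\circ\spadesuit_X(h)=\Diamond_X(\pi_a\circ h),\qquad\pi_b\circ\spadesuit_X(h)=\Box_X(\pi_b\circ h).
\end{equation}
Apply Lemma~\ref{lem:transfer} to $\{(h,\pi_a\circ h):h\in C^S\}$ and to $\{(h,\pi_b\circ h):h\in C^S\}$. In any pointed model, a basic sentence therefore holds with $\heartsuit$ read as $\spadesuit$ if and only if it holds both with $\heartsuit$ read as $\Diamond$ and with $\heartsuit$ read as $\Box$. Induction on words, using \eqref{eq:product}, also gives $\Lang(K,\spadesuit)=\Lang(K,\Diamond)\cap\Lang(K,\Box)$ for every $K$.

Let $K$ have alphabet $\{0,1\}$ and states $q_0,q_1,q_2$, of which only $q_1$ accepts. Put $\delta(q_0,0)\coloneqq\{q_1,q_2\}$ and $\delta(q_0,1)\coloneqq\varnothing$, and let every other transition be $\{q_2\}$. Then
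\[
\Lang(K,\Diamond)=\{0\},\qquad\Lang(K,\Box)=1\{0,1\}^*,\qquad\Lang(K,\spadesuit)=\varnothing.
\]
A sentence expressing non-emptiness would hold for $\Diamond$ and $\Box$, hence for $\spadesuit$. A sentence expressing emptiness would hold for $\spadesuit$, hence for $\Diamond$. Both are contradictions.

\medskip\noindent\emph{Case 2: $\top$ is not the join of two smaller elements.}
Enumerate a countable set that violates (1). Its finite partial joins are all below $\top$, and their supremum is $\top$. So there is a chain $\bot=c_0<c_1<\cdots$ with supremum $\top$. Together with $\top$, this chain is closed under all suprema and infima of $\B$. We identify it with $\omega+1$. Let $\rho\colon\B\to\omega+1$ send an element to the greatest member of $\omega+1$ below it.

For $t\in\omega+1$, define the modality $\heartsuit^{(t)}_X(h)(U)\coloneqq\inc_t(\rho(\sup h[U]))$. Let $K$ have one letter and one non-accepting state $q$, with transition $\{q\}$. Under $\heartsuit^{(t)}$, the word of length $n$ has value $\inc_t^n(0)$. Thus $\Lang(K,\heartsuit^{(t)})\neq\varnothing$ if and only if $t<\omega$.

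Fix any pointed model and basic sentence. By Lemma~\ref{lem:transfer} for the inclusion $\omega+1\subseteq\B$, the value of the sentence under $\heartsuit^{(t)}$ is the value $v(t)$ of Lemma~\ref{lem:counter} for the constant function $t$. If $v(\omega)=\omega$, then $v(n)=\omega$ for all $n$, by part (1) of that lemma. If $v(\omega)<\omega$, then $v(n)=v(\omega)$ for all finite $n>v(\omega)$, by part (2). In either case the sentence fails to distinguish $t=\omega$ from some finite $t$. This refutes (3).
\end{proof}

In particular, (3) fails for the lattices $[0,1]$ and $\omega+1$ used in the examples of \citet{TBG2026}. Theorem~\ref{thm:lattice} leaves room for reductions designed for a particular modality. These need not exist either. The functor below satisfies every hypothesis of \citet[Theorem~3.4]{TBG2026}. We write $\emptyset'$ for the halting problem.

\begin{theorem}\label{thm:turing}
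Let $FX\coloneqq\omega\times\Pow X$ and $\B\coloneqq\omega+1$. For a fixed unary modality, consider non-emptiness for finite automata and model checking for basic sentences on finite models.
\begin{enumerate}
\item There is a modality, computable on finite sets, for which non-emptiness is not many-one reducible to model checking.
\item There is a modality, computable from $\emptyset'$ on finite sets, for which non-emptiness (equivalently, emptiness) is not Turing reducible to model checking.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T(e)\in\omega+1$ be the running time on empty input of the $e$-th machine in a standard enumeration. We use ordinary Turing machines for (1), and machines with oracle $\emptyset'$ for (2). Define
\[
\heartsuit_X(h)(e,U)\coloneqq\inc_{T(e)}(\sup h[U]).
\]
For finite $x$, a bounded simulation decides whether $x<T(e)$, so the computability claims hold. The automaton with one letter, one non-accepting state $q$, and transition $(e,\{q\})$ has a non-empty language if and only if $T(e)<\omega$. Hence non-emptiness is $\Sigma^0_1$-hard in (1) and $\Sigma^0_2$-hard in (2).

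A finite model for $F$ is a finite model for $\Pow$ with an index $e(s)$ attached to each state. By Proposition~\ref{prop:support}(3), $\Box$ and $\Diamond$ ignore these indices. Model checking thus asks whether $v(\theta)=\omega$, where $\theta(s)\coloneqq T(e(s))$.

In (1), $\min(\theta,n)$ is computable, and so is $\min(v(\theta),n)$ by Lemma~\ref{lem:counter}(2). Model checking is therefore in $\Pi^0_1$. No $\Sigma^0_1$-hard problem is many-one reducible to such a problem.

In (2), it suffices to decide model checking with oracle $\emptyset'$, since no $\Sigma^0_2$-hard problem is decidable with that oracle. For $n=1,2,\dots$, use the oracle to compute the finite table
\[
\theta_n(s)\coloneqq\begin{cases}\theta(s),&\text{if }\theta(s)<n,\\\omega,&\text{otherwise}.\end{cases}
\]
Given this table, the statement $v(\theta_n)<\omega$ is semi-decidable without an oracle: search for $n'$ with $\min(v(\theta_n),n')<n'$. So one query to $\emptyset'$ decides it. Accept if $v(\theta_n)=\omega$, reject if $v(\theta_n)<n$, and otherwise proceed to $n+1$.

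Acceptance is correct by Lemma~\ref{lem:counter}(1), because $\theta_n\geq\theta$. Rejection is correct by Lemma~\ref{lem:counter}(2), because $\min(\theta_n,n)=\min(\theta,n)$. As the model is finite, $\theta_n=\theta$ for all large $n$. The procedure therefore terminates, whether $v(\theta)$ is finite or not.
\end{proof}

\section{Future work}

Two points remain open.

\begin{question}
Can Theorem~\ref{thm:turing}(2) be obtained with a computable modality?
\end{question}

It would suffice to decide whether $v(\theta)=\omega$ when the finite model, the sentence, and the table $\theta$ are given explicitly. The procedure in the proof would then decide model checking for the computable modality of Theorem~\ref{thm:turing}(1), whose emptiness problem is undecidable.

\begin{question}
For admissible functors that are not branching, does some fixed sentence compute the value of every finite automaton on a model with $O(|Q||\Sigma|\log(2|Q|))$ states?
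\end{question}

Our cycle records the source and target of each transition in unary, which accounts for the quadratic bound in Theorem~\ref{thm:main}. A binary encoding may do better, at the cost of a more involved sentence.

\phantomsection
\end{document}
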